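\documentclass[reprint,amsmath,amssymb,aps]{revtex4-2}
\usepackage{dsfont}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\1}{\mathds{1}}
\newcommand{\av}[1]{\langle #1\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Random density matrices: Convexity of the variance of squared Bures distance\\ in the Hilbert-Schmidt ensemble}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The variance of the squared Bures distance between a fixed state and a Hilbert-Schmidt random state is known exactly [Phys. Rev. E {\bf 107}, 034206 (2023)], but the formula does not show which fixed states make it large. We ask whether mixing the fixed state always reduces it. For the complex Hilbert-Schmidt (induced) ensemble with any system and ancilla dimensions, and for its real analog with real fixed states, we prove that the variance is a strictly convex function of the fixed state. It therefore cannot increase under a unital channel, is largest exactly at the pure states, and is smallest exactly at the maximally mixed state. The proof rests on a dispersion relation that expresses the curvature of the variance through correlations between the positive and negative eigenvalues of indefinite random matrices. Convexity persists if the matrix square root in the root fidelity is replaced by a power $1/2\le\alpha<1$, and fails in suitable dimensions for every $0<\alpha<1/2$. We also show that pure states maximize the variance when the random state is a Haar-unitary rotation of any given state. For the Bures-Hall ensemble in all sufficiently large dimensions, in contrast, convexity fails and weak depolarizing noise can increase the variance.
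\end{abstract}

\maketitle

%%%%%%
\section{Introduction}
%%%%%%

Many tasks in quantum information are judged by how close a prepared state comes to a target. Such a figure is meaningful only against a baseline, and a natural baseline is the closeness that a random state achieves by chance~\cite{BZ2017,ZS2005}. To use it one must know its spread as well as its mean, and one would like to understand how both depend on the target.

For density matrices $\sigma$ and $\rho$, the fidelity and the squared Bures distance are~\cite{B1969,U1976,J1994}
\begin{equation}
\cF(\sigma,\rho)=\Big(\tr\sqrt{\sqrt\sigma\rho\sqrt\sigma}\Big)^2,\qquad D=2-2\sqrt{\cF}.
\end{equation}
We keep $\sigma$ fixed, write $\av{\cdot}$ for the average over a random $\rho$, and study the function
\begin{equation}
\label{Vdef}
V(\sigma)=\Var(D)=4\big(\av{\cF}-\av{\sqrt{\cF}}^2\big).
\end{equation}

The two standard models of a random mixed state are the Hilbert-Schmidt ensemble~\cite{ZS2001} and the Bures-Hall ensemble~\cite{H1998,SZ2003}. \.Zyczkowski and Sommers found the law of the fidelity when one state is pure, and a generating function for its moments when both are Hilbert-Schmidt distributed~\cite{ZS2005}. Limiting values in large dimension appear in Ref.~\cite{PPZ2016}. For a fixed $\sigma$ and a complex Hilbert-Schmidt $\rho$, Laha, Aggarwal, and Kumar computed $\av{D}$~\cite{LAK2021}. Laha and Kumar then expressed $V(\sigma)$ through ratios of determinants in the eigenvalues of $\sigma$, and evaluated it separately for pure and maximally mixed $\sigma$~\cite{LK2023}. Later exact results cover the variances of the squared Hellinger distance~\cite{KVK2024} and of the relative entropy~\cite{WW2026}, and the laws of overlaps~\cite{Z2026}.

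Here we ask whether the distance to a random state always becomes less variable when $\sigma$ is made more mixed. To our knowledge this has not been considered, nor has it been shown that the two special cases of Ref.~\cite{LK2023} are the extreme ones. The corresponding question for the mean is settled by the concavity of $\cF$ in $\sigma$~\cite{J1994}. For the variance, concavity only shows that Eq.~\eqref{Vdef} is a difference of two concave functions.

Our main result, Theorem~\ref{thm1}, is that $V$ is strictly convex for the Hilbert-Schmidt ensemble in all dimensions. It also holds for real states and the real ensemble, where the determinantal methods of Ref.~\cite{LK2023} do not apply. We continue $V$ analytically along the line through two states. Proving concavity of trace functions by continuation is an idea of Epstein~\cite{E1973}, developed further by Hiai~\cite{Hiai2013}. In their setting the sign of the imaginary part is deterministic. In ours it comes from a correlation inequality for the eigenvalues of a difference of Wishart matrices, an ensemble whose complex version was studied in Ref.~\cite{KC2020}.

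Section~\ref{sec2} establishes the convexity. Section~\ref{sec3} derives monotonicity and sharp bounds from it, and shows that the exponent $1/2$ cannot be lowered. Section~\ref{sec4} treats random states with a fixed spectrum and the Bures-Hall ensemble, and Sec.~\ref{sec5} lists some open questions. Three supporting results are proved in the Appendixes.

%%%%%%
\section{Convexity of the variance of the squared Bures distance}
\label{sec2}
%%%%%%

Fix a system dimension $n\ge2$ and an ancilla dimension $m\ge1$. Let $G$ be an $n\times m$ matrix with independent real ($\beta=1$) or complex ($\beta=2$) entries of density proportional to $e^{-|g|^2}$. The Wishart matrix and the Hilbert-Schmidt, or induced, random state are~\cite{ZS2001}
\begin{equation}
\label{HS}
W=GG^\dagger,\qquad \rho=W/\tr W .
\end{equation}
Reference~\cite{LK2023} concerns $\beta=2$ and $m\ge n$. When $\beta=1$, all fixed matrices below are understood to be real. The trace $\tr W$ is independent of $\rho$ and is gamma distributed, with
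\begin{equation}
\label{trW}
\av{(\tr W)^s}=(N)_s,\qquad N=\beta nm/2,
\end{equation}
where $(a)_s=\Gamma(a+s)/\Gamma(a)$.

It costs nothing to allow a general exponent $0<\alpha<1$. For a Hermitian $H$ and a positive semidefinite $Z$, let $\{x_i\}$ be the eigenvalues of $\sqrt Z H\sqrt Z$ and put
\begin{equation}
Q_+(H,Z)=\sum_{x_i>0}x_i^\alpha,\qquad Q_-(H,Z)=\sum_{x_i<0}|x_i|^\alpha .
\end{equation}
If $H=\sigma$ is positive semidefinite, then $Q_-=0$ and $Q_+=\tr(\sqrt\sigma Z\sqrt\sigma)^\alpha$. For random $Z$ we define
\begin{equation}
V^Z_\alpha(\sigma)=\Var Q_+(\sigma,Z),
\end{equation}
so that $V=4V^\rho_{1/2}$.

%%%%%%
\subsection{A dispersion relation for the variance}
%%%%%%

In this subsection $Z$ is any random positive semidefinite matrix with $\av{(\tr Z)^{2\alpha}}<\infty$. Take positive semidefinite $\sigma_0,\sigma_1$, and for complex $z$ set
\begin{equation}
\sigma_z=(1-z)\sigma_0+z\sigma_1,\qquad M_z=\sqrt Z\sigma_z\sqrt Z .
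\end{equation}
Let $\Omega$ be the complex plane cut along $(-\infty,0]$ and $[1,\infty)$.

We first work with one realization of $Z$. The common kernel of $M_0$ and $M_1$ contributes only zero eigenvalues, so we restrict $M_z$ to its orthogonal complement. An eigenvalue $\lambda$ of $M_z$ with unit eigenvector $u$ then satisfies
\begin{equation}
\label{eig}
\lambda=a+(b-a)z,\qquad a=u^\dagger M_0u,\quad b=u^\dagger M_1u,
\end{equation}
where $a,b\ge0$ and $a+b>0$. If $z$ is not real, $\lambda$ can be real only when $a=b$, and then $\lambda>0$. If $0<z<1$, again $\lambda>0$. Thus for $z\in\Omega$ the spectrum avoids $(-\infty,0]$, and
\begin{equation}
q(z)=\tr M_z^\alpha ,
\end{equation}
taken with the principal branch, is holomorphic in $\Omega$. It obeys $q(\bar z)=\overline{q(z)}$ and
\begin{equation}
\label{growth}
|q(z)|\le n\|M_z\|^\alpha\le K(1+|z|)^\alpha(\tr Z)^\alpha ,
\end{equation}
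with a nonrandom constant $K$.

Now let $z$ approach a real point $t$ from above. The eigenvalues converge to those of the Hermitian matrix $M_t$. A limit $x\ge0$ contributes $x^\alpha$ to $q$. A limit $x<0$ can occur only for $t\notin[0,1]$. By Eq.~\eqref{eig}, $\mathrm{Re}\,\lambda<0$ forces $(b-a)\,\mathrm{Re}\,z<0$. Such an eigenvalue therefore reaches the negative axis from above if $t<0$ and from below if $t>1$. Hence $q$ extends continuously to the closed upper half-plane, with
\begin{equation}
\label{bdry}
q(t+i0)=Q_+(\sigma_t,Z)+e^{\pm i\pi\alpha}Q_-(\sigma_t,Z).
\end{equation}
The upper sign applies for $t<0$ and the lower for $t>1$, while $Q_-=0$ on $[0,1]$.

We now average over $Z$ and define
\begin{equation}
w(z)=\av{q(z)^2}-\av{q(z)}^2 .
\end{equation}
By Eq.~\eqref{growth} and dominated convergence, $w$ is holomorphic in $\Omega$ and continuous up to either side of the cuts. It satisfies $w(\bar z)=\overline{w(z)}$, grows at most like $|z|^{2\alpha}$, and equals $V^Z_\alpha(\sigma_p)$ at $z=p\in[0,1]$. Equation~\eqref{bdry} gives
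\begin{align}
\nonumber
\mathrm{Im}\,w(t+i0)=\pm2\sin(\pi\alpha)\big[&\Cov(Q_+,Q_-)\\
&+\cos(\pi\alpha)\Var Q_-\big].
\end{align}
Apply Cauchy's formula for $w''(p)$, $0<p<1$, on a large disk slit along the two cuts. The circular part vanishes in the limit because $2\alpha<2$, and we are left with
\begin{equation}
w''(p)=\frac2\pi\int_{\mathbb R\setminus[0,1]}\frac{\mathrm{Im}\,w(t+i0)}{(t-p)^3}\,dt .
\end{equation}
On both cuts $\pm(t-p)^{-3}=-|t-p|^{-3}$. We have proved the following.

\begin{proposition}
Let $0<\alpha<1$, let $\sigma_0,\sigma_1\ge0$, and let $Z\ge0$ be random with $\av{(\tr Z)^{2\alpha}}<\infty$. Then $V^Z_\alpha(\sigma_p)$ is continuous on $[0,1]$, and for $0<p<1$,
\begin{align}
\label{disp}
\nonumber
&\frac{d^2}{dp^2}V^Z_\alpha(\sigma_p)=-\frac{4\sin(\pi\alpha)}{\pi}\\
&\times\int_{\mathbb R\setminus[0,1]}\frac{\Cov(Q_+,Q_-)+\cos(\pi\alpha)\Var Q_-}{|t-p|^3}\,dt,
\end{align}
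where $Q_\pm=Q_\pm(\sigma_t,Z)$.
\end{proposition}

The integrand vanishes whenever $\sigma_t\ge0$. The curvature of the variance inside the set of states is thus determined entirely by the part of the line that lies outside it.

%%%%%%
\subsection{Correlation between positive and negative eigenvalues}
%%%%%%

For $\alpha\ge1/2$ the second term in the numerator of Eq.~\eqref{disp} is nonpositive, so it remains to control the covariance. The nonzero eigenvalues of $\sqrt W H\sqrt W$ are those of $G^\dagger HG$. As functions of these eigenvalues, $Q_+$ is nondecreasing and $Q_-$ is nonincreasing. We show in Appendix~\ref{appA} that, for every Hermitian $H$,
\begin{equation}
\label{covW}
\Cov\big(Q_+(H,W),Q_-(H,W)\big)\le0 .
\end{equation}

To pass to the normalized state, we use $Q_\pm(H,W)=(\tr W)^\alpha Q_\pm(H,\rho)$ and the independence of $\tr W$ and $\rho$. With $Q_\pm=Q_\pm(H,\rho)$, Eqs.~\eqref{trW} and~\eqref{covW} give $(N)_{2\alpha}\av{Q_+Q_-}\le(N)_\alpha^2\av{Q_+}\av{Q_-}$, that is,
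\begin{equation}
\label{covrho}
\Cov(Q_+,Q_-)\le-\left[1-\frac{(N)_\alpha^2}{(N)_{2\alpha}}\right]\av{Q_+}\av{Q_-}.
\end{equation}
The bracket is positive because $(\tr W)^\alpha$ has positive variance.

If $H$ is indefinite, the first diagonal entry of $G^\dagger HG$ takes each sign with positive probability. Both $\av{Q_+}$ and $\av{Q_-}$ are then positive, and the covariance in Eq.~\eqref{covrho} is strictly negative. For distinct density matrices $\sigma_0$ and $\sigma_1$, the difference $\sigma_1-\sigma_0$ is nonzero and traceless, so $\sigma_t$ is indefinite for all large $|t|$. Inserting Eqs.~\eqref{covW} and~\eqref{covrho} into Eq.~\eqref{disp}, we obtain our main result.

\begin{theorem}
\label{thm1}
Let $W$ and $\rho$ be as in Eq.~\eqref{HS}, with $\beta\in\{1,2\}$, $n\ge2$, and $m\ge1$, and let $1/2\le\alpha<1$. Then $V^W_\alpha$ is convex on the positive semidefinite matrices, and $V^\rho_\alpha$ is strictly convex on the density matrices (real ones if $\beta=1$). In particular, the variance $V(\sigma)$ of the squared Bures distance is strictly convex in $\sigma$.
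\end{theorem}

%%%%%%
\section{Monotonicity under noise and sharp bounds}
\label{sec3}
%%%%%%

%%%%%%
\subsection{Unital channels and extremal states}
%%%%%%

Since the law of $\rho$ is invariant under changes of orthonormal basis, $V(\sigma)$ depends only on the spectrum of $\sigma$. Let $\Lambda$ be a positive, trace-preserving, unital map. If $\{|a_j\rangle\}$ and $\{|b_i\rangle\}$ are eigenbases of $\sigma$ and $\Lambda(\sigma)$, then the matrix $\langle b_i|\Lambda(|a_j\rangle\langle a_j|)|b_i\rangle$ is doubly stochastic and maps the first spectrum to the second. By Birkhoff's theorem, the spectrum of $\Lambda(\sigma)$ is a convex combination of permutations of that of $\sigma$. Strict convexity then gives $V(\Lambda(\sigma))<V(\sigma)$ unless the two spectra agree.

The completely depolarizing channel shows that $\1_n/n$ is the unique minimizer. Decomposing a mixed state into pure ones shows that the pure states are the only maximizers. For pure $\sigma$, the fidelity has the law of $\rho_{11}$, with moments $(\beta m/2)_s/(N)_s$~\cite{ZS2005}.

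\begin{corollary}
\label{cor1}
In the setting of Theorem~\ref{thm1}, $V$ is strictly Schur convex in the spectrum of $\sigma$. Every unital channel $\Lambda$ (preserving real matrices if $\beta=1$) satisfies $V(\Lambda(\sigma))\le V(\sigma)$, with equality only if the spectrum is unchanged. Moreover,
\begin{equation}
\label{bounds}
V(\1_n/n)\le V(\sigma)\le4\left[\frac1n-\frac{(\beta m/2)_{1/2}^2}{(N)_{1/2}^2}\right].
\end{equation}
Equality holds on the left only for $\sigma=\1_n/n$, and on the right exactly for pure $\sigma$.
\end{corollary}

The two special cases worked out in Ref.~\cite{LK2023} are therefore the optimal bounds for all states. For instance, at $\beta=2$ and $n=m=21$, Tables I and II of that paper now show that $V(\sigma)$ ranges from about $2.05\times10^{-4}$ to about $2.15\times10^{-3}$.

The lower bound extends to two random states. If $\sigma$ has any law and is independent of $\rho$, conditioning on $\sigma$ and using Jensen's inequality give $\Var(D)\ge V(\bar\sigma)\ge V(\1_n/n)$, where $\bar\sigma$ is the mean of $\sigma$.

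%%%%%%
\subsection{A bound in terms of the mean}
%%%%%%

Let $v_a=a-(a)_{1/2}^2$ be the variance of the square root of a gamma variable of shape $a$. Watson showed that $v_a$ increases to $1/4$ as $a\to\infty$~\cite{W1959}. For a density matrix $\sigma$, Eq.~\eqref{trW} gives
\begin{equation}
V(\sigma)=\frac4N\Big[V^W_{1/2}(\sigma)-v_N\av{\sqrt\cF}^2\Big].
\end{equation}
By Theorem~\ref{thm1}, $V^W_{1/2}(\sigma)$ is at most its pure-state value $v_{\beta m/2}$. Hence
\begin{align}
\label{meanvar}
\nonumber
\Var(D)&\le\frac4N\Big[v_{\beta m/2}-v_N\big(1-\tfrac12\av D\big)^2\Big]\\
&\le\frac1N\av D\big(1-\tfrac14\av D\big),
\end{align}
and the first inequality is an equality for pure states. In particular, the rate parameter $\av D/\Var(D)$ of the gamma approximation proposed in Ref.~\cite{LK2023} exceeds $nm$ for every fixed state.

The function $V^W_{1/2}(\sigma)$ is the variance of the trace norm $\|\sqrt\sigma G\|_1$. It is convex and homogeneous of degree one, and so it is subadditive. Since covariances add under independent sums,
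\begin{equation}
\Var\|X+Y\|_1\le\Var\|X\|_1+\Var\|Y\|_1
\end{equation}
whenever $X=\sqrt{\sigma_0}\,G$ and $Y=\sqrt{\sigma_1}\,G'$, with $G'$ an independent copy of $G$ and $\sigma_0,\sigma_1\ge0$.

%%%%%%
\subsection{The role of the square root}
%%%%%%

Two nearby statements are false. Take $\beta=2$, and let $\Pi_r$ project onto the first $r<n$ coordinates. The leading $r\times r$ block of $\rho$ equals $Y\rho'$, where $\av{Y^s}=(rm)_s/(nm)_s$ and $\rho'$ is an independent $r$-dimensional Hilbert-Schmidt state with ancilla dimension $m$. A convex, unitarily invariant function cannot be larger at $\Pi_2/2$ than at $\Pi_1$.

\emph{Exponents below $1/2$}: Conditioning on $Y$ gives
\begin{equation}
V^\rho_\alpha(\Pi_r/r)\ge r^{-2\alpha}\av{\tr\rho'^{\alpha}}^2\Var(Y^\alpha),
\end{equation}
with equality for $r=1$. As $m\to\infty$ we have $\rho'\to\1_r/r$. Since $(a)_s=a^s[1+s(s-1)/(2a)+O(a^{-2})]$, the right side multiplied by $m$ tends to $\alpha^2n^{-1-2\alpha}r^{1-2\alpha}(n-r)$. Given $0<\alpha<1/2$, choose $n$ with $2^{1-2\alpha}(n-2)>n-1$. Then $V^\rho_\alpha$ is not convex for large $m$. The Bures exponent is thus the smallest one for which convexity holds in all dimensions.

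\emph{Variance of the fidelity}: Let $n=m=4$, so that $\Var Y=r(4-r)/272$. For $\sigma=\Pi_1$ we have $\Var\cF=3/272$. For $\sigma=\Pi_2/2$ we have $\cF=Y(\frac12+\sqrt{\det\rho'})$, and $\av{\sqrt{\det\rho'}}=(4)_{1/2}(3)_{1/2}/8=525\pi/4096>0.4$. Conditioning on $Y$ gives $\Var\cF>0.81\times4/272>3/272$. The variance of $\cF$ itself is therefore not convex in general.

%%%%%%
\section{Other unitarily invariant ensembles}
\label{sec4}
%%%%%%

From now on all matrices are complex. We first write $V$ in a form that applies to any unitarily invariant ensemble of positive definite states.

For a positive definite $X$ with eigenvalues $\{x_j\}$, let $X_{[r]}$ be its leading $r\times r$ block. Its Cholesky pivots, numbered from the bottom, are
\begin{equation}
d_k(X)=\frac{\det X_{[n-k]}}{\det X_{[n-k-1]}},\qquad k=0,\dots,n-1,
\end{equation}
with $d_{n-1}(X)=X_{11}$. For a real vector $s=(s_0,\dots,s_{n-1})$ define
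\begin{gather}
S_s(X)=\frac{\det[x_j^{k+s_k}]}{\det[x_j^k]},\quad
\omega_s=\prod_{k<l}\frac{l-k+s_l-s_k}{l-k},\\
\phi_s(X)=\int\prod_kd_k(UXU^\dagger)^{s_k}\,dU,
\end{gather}
where $dU$ is the normalized Haar measure on the unitary group. We use the Gelfand-Naimark formula and the product formula for spherical functions~\cite{GN1957,KK2019},
\begin{gather}
\label{GN}
S_s(X)=\omega_s\phi_s(X),\\
\int\phi_s(\sqrt\sigma UXU^\dagger\sqrt\sigma)\,dU=\phi_s(\sigma)\phi_s(X).
\end{gather}
For a unitarily invariant random $\rho>0$ with pivots $d_k$, they imply
\begin{equation}
\label{fact}
\av{S_s(\sqrt\sigma\rho\sqrt\sigma)}=S_s(\sigma)\Big\langle\prod_kd_k^{s_k}\Big\rangle .
\end{equation}
Let $e_k$ be the unit vectors. Expanding the determinant shows that $S_s(X)\tr\sqrt X=\sum_kS_{s+e_k/2}(X)$. Also, $S_{e_k}=0$ for $k<n-1$ and $S_{e_{n-1}}(X)=\tr X$. Consequently,
\begin{gather}
\label{pieri1}
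\tr\sqrt X=\sum_kS_{e_k/2}(X),\\
\label{pieri2}
(\tr\sqrt X)^2=\tr X+\sum_{k\ne l}S_{(e_k+e_l)/2}(X).
\end{gather}

Suppose that the state $\sigma$ has distinct positive eigenvalues $\{y_j\}$. Define a matrix $B$ and numbers $J_{kl}$, $0\le k,l\le n-1$, by
\begin{equation}
\label{Bdef}
y_j^{l+1/2}=\sum_{k=0}^{n-1}y_j^kB_{kl},\qquad J_{kl}=-B_{kl}B_{lk}.
\end{equation}
Cramer's rule gives $S_{e_k/2}(\sigma)=B_{kk}$ and, for $k\ne l$, $S_{(e_k+e_l)/2}(\sigma)=B_{kk}B_{ll}+J_{kl}$. Put $c_k=\av{\sqrt{d_k}}$ and $C_{kl}=\Cov(\sqrt{d_k},\sqrt{d_l})$. Equations~\eqref{fact}--\eqref{pieri2} yield
\begin{gather}
\av{\sqrt\cF}=\sum_kB_{kk}c_k,\\
\av\cF=\av{d_{n-1}}+\sum_{k\ne l}(B_{kk}B_{ll}+J_{kl})(c_kc_l+C_{kl}).
\end{gather}
In the Hilbert-Schmidt case this is the sum of $2\times2$ minors found in Ref.~\cite{LK2023}; see also Ref.~\cite{ZS2005}.

Applying Eq.~\eqref{Bdef} twice shows that $B^2$ is the companion matrix of the characteristic polynomial of $\sigma$. Its diagonal is $(0,\dots,0,1)$, so
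\begin{equation}
B_{kk}^2=\delta_{k,n-1}+\sum_{l\ne k}J_{kl}.
\end{equation}
We substitute this in $\av{\sqrt\cF}^2$. Since $4\Var\sqrt{d_{n-1}}$ is the value $V_{\rm pure}$ of $V$ at a pure state, the result is
\begin{align}
\label{general}
\nonumber
V(\sigma)=V_{\rm pure}&-4\sum_{k<l}J_{kl}(c_k-c_l)^2\\
&+8\sum_{k<l}(B_{kk}B_{ll}+J_{kl})\,C_{kl}.
\end{align}
We prove in Appendix~\ref{appB} that, for all distinct positive $\{y_j\}$ and all $k\ne l$,
\begin{equation}
\label{Jb}
B_{kk}>0,\qquad 0<J_{kl}\le\frac{B_{kk}B_{ll}}{4(k-l)^2-1}.
\end{equation}
Hence $V(\sigma)\le V_{\rm pure}$ whenever $C_{kl}\le0$ for all $k\ne l$.

%%%%%%
\subsection{A random density matrix with fixed spectrum}
%%%%%%

Let $\rho=U\rho_0U^\dagger$ with $U$ Haar distributed. Suppose first that $\rho_0$ has distinct positive eigenvalues, and let $\widetilde B$ and $\widetilde J$ be the quantities in Eq.~\eqref{Bdef} built from them. For $k\ne l$, the definition of $\omega_s$ gives
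\begin{equation}
\frac{\omega_{e_k/2}\,\omega_{e_l/2}}{\omega_{(e_k+e_l)/2}}=1-\frac1{4(k-l)^2}.
\end{equation}
Equation~\eqref{GN} and the upper bound in Eq.~\eqref{Jb} then show that
\begin{equation}
\frac{\av{\sqrt{d_kd_l}}}{c_kc_l}=\left[1-\frac1{4(k-l)^2}\right]\left[1+\frac{\widetilde J_{kl}}{\widetilde B_{kk}\widetilde B_{ll}}\right]\le1 .
\end{equation}
Thus $C_{kl}\le0$. The fidelity is jointly continuous, so the restrictions on the spectra of $\sigma$ and $\rho_0$ can be removed by approximation.

\begin{theorem}
\label{thm2}
Let $\rho_0$ be any density matrix and let $\rho=U\rho_0U^\dagger$, with $U$ Haar distributed on the unitary group. Then $V(\sigma)\le V_{\rm pure}=4\Var\sqrt{\rho_{11}}$ for every density matrix $\sigma$.
\end{theorem}

%%%%%%
\subsection{A Bures-Hall random density matrix}
%%%%%%

The Bures-Hall ensemble is unitarily invariant, with eigenvalue density proportional to~\cite{H1998,SZ2003}
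\begin{equation}
\label{BH}
\delta\Big(\sum_jx_j-1\Big)\prod_jx_j^{-1/2}\prod_{i<j}\frac{(x_j-x_i)^2}{x_j+x_i}.
\end{equation}
We test monotonicity on the states
\begin{equation}
\tau_\epsilon=\frac{E_\epsilon}{n-1+\epsilon},\qquad E_\epsilon=\diag(1,\dots,1,\epsilon).
\end{equation}
They arise from $\tau_0$ by depolarization, since $\tau_\epsilon=(1-\eta)\tau_0+\eta\1_n/n$ with $\eta=n\epsilon/(n-1+\epsilon)$.

Let $T_\epsilon=\|\sqrt{E_\epsilon}\sqrt\rho\,\|_1$, so that $T_0=\tr\sqrt{\rho_{[n-1]}}$ and $V(\tau_\epsilon)=4\Var(T_\epsilon)/(n-1+\epsilon)$. Fix $\rho>0$. The $n-1$ largest eigenvalues of $\sqrt\rho E_\epsilon\sqrt\rho$ differ from those of $\rho_{[n-1]}$ by $O(\epsilon)$. The determinant is $\epsilon\det\rho$, so the remaining eigenvalue is $\epsilon d_0[1+O(\epsilon)]$. Therefore $(T_\epsilon-T_0)/\sqrt\epsilon\to\sqrt{d_0}$. This quotient is at most $1$ in modulus by the triangle inequality, and dominated convergence gives
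\begin{equation}
\label{eps}
V(\tau_\epsilon)=V(\tau_0)+\frac{8\sqrt\epsilon}{n-1}\Cov(T_0,\sqrt{d_0})+o(\sqrt\epsilon).
\end{equation}
We show in Appendix~\ref{appC} that, as $n\to\infty$,
\begin{equation}
\label{BHratio}
\frac{\av{T_0\sqrt{d_0}}}{\av{T_0}\av{\sqrt{d_0}}}=1+\frac1{4n^2}+o(n^{-2}).
\end{equation}
The covariance in Eq.~\eqref{eps} is thus positive for large $n$.

\begin{theorem}
\label{thm3}
Let $\rho$ be Bures-Hall distributed. For every sufficiently large $n$, we have $V(\tau_\epsilon)>V(\tau_0)$ for all sufficiently small $\epsilon>0$. In these dimensions depolarizing noise can increase $V$, and so $V$ is neither Schur convex nor convex.
\end{theorem}

In particular, Theorem~\ref{thm1} cannot follow from unitary invariance and general properties of the fidelity alone.

%%%%%%
\section{Summary and outlook}
\label{sec5}
%%%%%%

We have shown that the variance of the squared Bures distance to a Hilbert-Schmidt random state is strictly convex in the fixed state. This orders the variances by majorization and identifies the pure and maximally mixed states as the extremes. The property depends on both the quantity and the ensemble. It can fail for smaller exponents and for the fidelity itself, and it fails for Bures-Hall states in large dimension.

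For a random state with fixed spectrum we have proved only that pure states are maximizers. By Eq.~\eqref{disp}, full convexity would follow from the analog of Eq.~\eqref{covW} on a unitary orbit, which we have not established. For the Bures-Hall ensemble, we have not determined the first dimension in which convexity fails, or whether pure states always remain the maximizers.

\appendix

%%%%%%
\section{Proof of Eq.~\eqref{covW}}
\label{appA}
%%%%%%

A random vector $x$ is called associated if $\Cov(f(x),g(x))\ge0$ for all bounded measurable $f,g$ that are nondecreasing in each coordinate. We need two standard facts. First, association is preserved under convergence in distribution~\cite{EPW1967}. Second, a smooth positive density $P$ on a product of open intervals is associated if $\partial_i\partial_j\log P\ge0$ for all $i\ne j$. This is the continuous Fortuin-Kasteleyn-Ginibre inequality~\cite{FKG1971,KR1980}.

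We show that the ordered eigenvalues of $G^\dagger HG$ are associated. Applying this to truncations of $Q_+$ and $-Q_-$ gives Eq.~\eqref{covW}. For $H=\1_n$ and real entries, association is due to Dykstra and Hewett~\cite{DH1978}, and related inequalities for Wishart eigenvalues appear in Ref.~\cite{GOR2023}. Because we need indefinite $H$, we give a complete argument. It combines the known eigenvalue density of a rank-one update~\cite{FR2005} with the usual conditioning argument for monotone mixtures~\cite{J1978}.

\emph{One rank-one update}: Let $\xi$ be an $m$-vector with independent entries distributed like those of $G$. For $b\in\mathbb R^m$ and real $h$, let $x(b,\xi)$ be the decreasingly ordered eigenvalues of $\diag(b)+h\xi\xi^\dagger$. We claim that $x(b,\xi)$ is associated for each fixed $b$.

The case $h=0$ is trivial. Association survives relabeling and an overall change of sign, so we may take $h>0$. By the first fact we may also take $b_1>\dots>b_m$. With $u_j=h|\xi_j|^2$, the characteristic polynomial satisfies
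\begin{equation}
\frac{\prod_i(z-x_i)}{\prod_j(z-b_j)}=1-\sum_j\frac{u_j}{z-b_j}.
\end{equation}
Comparing residues and the behavior at infinity, we find
\begin{equation}
u_j=-\frac{\prod_i(b_j-x_i)}{\prod_{l\ne j}(b_j-b_l)},\qquad\sum_ju_j=\sum_i(x_i-b_i).
\end{equation}
This is a bijection between $u\in(0,\infty)^m$ and the region $x_1>b_1>x_2>\dots>x_m>b_m$, which is a product of intervals. Since $\partial u_j/\partial x_i=u_j/(x_i-b_j)$, Cauchy's determinant gives the absolute Jacobian $\prod_{i<j}(x_i-x_j)/(b_i-b_j)$. The $u_j$ are independent, with density proportional to $u^{\beta/2-1}e^{-u/h}$. The density of $x$ is therefore proportional to
\begin{equation}
\prod_{i<j}(x_i-x_j)\prod_i\Big[e^{-x_i/h}\prod_j|x_i-b_j|^{\beta/2-1}\Big].
\end{equation}
The mixed second derivatives of its logarithm are $(x_i-x_j)^{-2}>0$, and the claim follows from the second fact.

\emph{Induction}: Let $\{h_k\}$ be the eigenvalues of $H$. The matrix $G^\dagger HG$ has the law of $\sum_{k=1}^nh_k\xi_k\xi_k^\dagger$, where the $\xi_k$ are independent copies of $\xi$. We add the terms one at a time, starting from the zero matrix.

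Suppose that the vector $b$ of ordered eigenvalues of a partial sum is associated. By the rotation invariance of $\xi$, the next eigenvalue vector has the law of $x=x(b,\xi)$, with $\xi$ independent of $b$. By Weyl's monotonicity theorem, every coordinate of $x(b,\xi)$ is nondecreasing in every $b_j$. Hence, for bounded nondecreasing $f$ and $g$, the averages $\bar f(b)$ and $\bar g(b)$ of $f(x)$ and $g(x)$ over $\xi$ are nondecreasing. Now
\begin{align}
\nonumber
\Cov(f(x),g(x))={}&\big\langle\Cov(f(x),g(x)\,|\,b)\big\rangle\\
&+\Cov(\bar f(b),\bar g(b)).
\end{align}
The first term is nonnegative by the claim, and the second by the induction hypothesis. This completes the proof.

%%%%%%
\section{Proof of Eq.~\eqref{Jb}}
\label{appB}
%%%%%%

Order the eigenvalues as $0<y_1<\dots<y_n$, and write
\begin{gather}
P(t)=\prod_j(t+y_j)=\sum_{a=0}^n\kappa_at^a,\\
P_j(t)=\frac{P(t)}{t+y_j}=\sum_{k=0}^{n-1}\kappa_{j,k}t^k .
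\end{gather}
All these coefficients are positive. The functions $f_k(t)=\sum_{a>k}\kappa_at^a/P(t)$ have the generating function
\begin{equation}
\label{gen}
\sum_{k=0}^{n-1}f_k(t)u^k=\frac{P(tu)/P(t)-1}{u-1}.
\end{equation}
Differentiating $P(tu)/P(t)=\prod_j(tu+y_j)/(t+y_j)$ with respect to $t$ gives
\begin{equation}
\label{fprime}
f_k'(t)=t^k\sum_j\frac{y_j\kappa_{j,k}}{(t+y_j)P(t)}.
\end{equation}

We start from the integral
\begin{equation}
y^{l+1/2}=\frac1\pi\int_0^\infty\frac{y^{l+1}}{y+t}\frac{dt}{\sqrt t}.
\end{equation}
At the points $y=y_j$, the fraction $y^{l+1}/(y+t)$ agrees with
\begin{equation}
\frac{y^{l+1}-(-t)^{l+1}P(-y)/P(t)}{y+t},
\end{equation}
which is a polynomial in $y$ of degree at most $n-1$. Setting $y=-tu$ and using Eq.~\eqref{gen}, we see that its coefficient of $y^k$ is $(-t)^{l-k}[\theta_{kl}-f_k(t)]$. Here $\theta_{kl}=1$ for $k\le l$ and $\theta_{kl}=0$ otherwise. Therefore
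\begin{equation}
B_{kl}=\frac{(-1)^{l-k}}\pi\int_0^\infty t^{l-k-1/2}[\theta_{kl}-f_k(t)]\,dt .
\end{equation}
We integrate by parts. The boundary terms vanish because $f_k=O(t^{k+1})$ at zero and $1-f_k=O(t^{k-n})$ at infinity. With Eq.~\eqref{fprime}, the result is
\begin{gather}
\label{BA}
B_{kl}=\frac{(-1)^{l-k}A_{kl}}{\pi(l-k+\frac12)},\\
\label{Adef}
A_{kl}=\sum_jy_j\kappa_{j,k}\int_0^\infty\frac{t^{l+1/2}\,dt}{(t+y_j)P(t)}>0 .
\end{gather}
In particular,
\begin{equation}
B_{kk}=\frac{2A_{kk}}\pi,\qquad J_{kl}=\frac{4A_{kl}A_{lk}}{\pi^2[4(k-l)^2-1]}.
\end{equation}
This proves the two positivity statements. It also reduces the upper bound to $A_{kl}A_{lk}\le A_{kk}A_{ll}$.

Up to positive weights, Eq.~\eqref{Adef} is the composition of three kernels: $\kappa_{j,k}$ in $(k,j)$, $(t+y_j)^{-1}$ in $(j,t)$, and $t^l$ in $(t,l)$. By the Cauchy-Binet formula, it suffices that each of them has nonnegative $2\times2$ minors. For the last two this is immediate. For the first, fix $i<j$ and write $P(t)/[(t+y_i)(t+y_j)]=\sum_ar_at^a$, with $r_{-1}=r_{n-1}=0$. Then $\kappa_{i,k}=r_{k-1}+y_jr_k$ and $\kappa_{j,k}=r_{k-1}+y_ir_k$, so that
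\begin{equation}
\kappa_{i,k}\kappa_{j,l}-\kappa_{j,k}\kappa_{i,l}=(y_j-y_i)(r_kr_{l-1}-r_{k-1}r_l).
\end{equation}
For $k<l$ this is nonnegative, since the positive sequence $r_0,\dots,r_{n-2}$ is log-concave by Newton's inequalities. Equation~\eqref{Jb} follows.

Equations~\eqref{BA} and~\eqref{Adef} remain regular when positive eigenvalues coincide. Equation~\eqref{general} can therefore be evaluated in that case without a limiting procedure.

%%%%%%
\section{Proof of Eq.~\eqref{BHratio}}
\label{appC}
%%%%%%

Let $X=\gamma\rho$, where $\gamma$ is an independent gamma variable of shape $\nu=n^2/2$. The eigenvalue density of $X$ is Eq.~\eqref{BH} with the delta function replaced by $\prod_je^{-x_j}$. We compute the joint moments of its pivots using Schur's Pfaffian identity, a standard tool for this ensemble~\cite{FK2016}.

Let $s_k\ge0$ and $a_k=k+s_k+1/2$. The denominator of $S_s$ cancels one Vandermonde factor of the density. Expanding the numerator and using antisymmetry, we obtain
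\begin{equation}
\av{S_s(X)}\propto\prod_k\Gamma(a_k)\,\Big\langle\prod_{k<l}\frac{\zeta_l-\zeta_k}{\zeta_l+\zeta_k}\Big\rangle ,
\end{equation}
with a constant independent of $s$. Here the $\zeta_k$ are independent gamma variables of shapes $a_k$.

Schur's identity states that the product inside the average is the Pfaffian of the matrix $[(\zeta_l-\zeta_k)/(\zeta_l+\zeta_k)]$, bordered by a column of ones and a row of minus ones when $n$ is odd. Each term of the Pfaffian involves disjoint pairs of variables, so the average can be taken entry by entry. The mean of an entry is $(a_l-a_k)/(a_l+a_k)$. A second use of Schur's identity shows that the average equals $\prod_{k<l}(a_l-a_k)/(a_l+a_k)$. Dividing by $\omega_s$ and normalizing at $s=0$, we find from Eq.~\eqref{GN} that
\begin{equation}
\label{BHpiv}
\Big\langle\prod_kd_k(X)^{s_k}\Big\rangle=\prod_k(k+\tfrac12)_{s_k}\prod_{k<l}\frac{k+l+1}{k+l+1+s_k+s_l}.
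\end{equation}
Two special cases are needed, the second for $l\ge1$:
\begin{gather}
\hat c_l=\av{\sqrt{d_l(X)}}=\frac{l+3/4}{(n+l+1)_{1/2}},\\
\frac{\av{\sqrt{d_0(X)d_l(X)}}}{\hat c_0\hat c_l}=1+\frac1{4(l+1)(l+2)}.
\end{gather}

The pivots of $X_{[n-1]}$ are $d_1(X),\dots,d_{n-1}(X)$. Apply Eqs.~\eqref{GN} and~\eqref{pieri1} in dimension $n-1$. They show that $\tr\sqrt{X_{[n-1]}}$ is the average of $\sum_{l=1}^{n-1}b_l\sqrt{d_l}$ over conjugations of $X$ by unitaries acting on the first $n-1$ coordinates, where
\begin{equation}
b_l=\prod_{\substack{k=1\\k\ne l}}^{n-1}\frac{l-k+1/2}{l-k}=\frac2\pi\,(l)_{1/2}\,(n-l)_{-1/2}.
\end{equation}
These conjugations change neither $d_0(X)$ nor the law of $X$. Returning to $\rho=X/\gamma$, we obtain the exact formula
\begin{equation}
\label{exact}
\frac{\av{T_0\sqrt{d_0}}}{\av{T_0}\av{\sqrt{d_0}}}=\frac{(\nu)_{1/2}^2}{\nu}\left(1+\frac{L_n}4\right),
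\end{equation}
where
\begin{equation}
L_n=\sum_{l=1}^{n-1}\frac{b_l\hat c_l}{(l+1)(l+2)}\bigg/\sum_{l=1}^{n-1}b_l\hat c_l .
\end{equation}

The ratios $(a)_{\pm1/2}/a^{\pm1/2}$ tend to $1$ as $a\to\infty$, and are bounded above and away from zero for $a\ge1$. Hence, with $x=l/n$, the ratio of $b_l\hat c_l$ to $(2\sqrt n/\pi)\,x^{3/2}(1-x^2)^{-1/2}$ is uniformly bounded. It tends to $1$ uniformly for $x$ in compact subsets of $(0,1)$. After rescaling, both sums in $L_n$ are thus Riemann sums whose terms are bounded by a multiple of the integrable function $[x(1-x)]^{-1/2}$. It follows that
\begin{equation}
n^2L_n\to\frac{\int_0^1x^{-1/2}(1-x^2)^{-1/2}dx}{\int_0^1x^{3/2}(1-x^2)^{-1/2}dx}=3 ,
\end{equation}
by Euler's beta integral. Finally, $(\nu)_{1/2}^2/\nu=1-v_\nu/\nu=1-1/(2n^2)+o(n^{-2})$. The right side of Eq.~\eqref{exact} is therefore $1+(\frac34-\frac12)n^{-2}+o(n^{-2})$, which is Eq.~\eqref{BHratio}.

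\begin{thebibliography}{99}

\bibitem{BZ2017} I. Bengtsson and K. \.Zyczkowski, {\it Geometry of Quantum States}, 2nd ed. (Cambridge University Press, Cambridge, 2017).

\bibitem{ZS2005} K. \.Zyczkowski and H.-J. Sommers, Average fidelity between random quantum states, Phys. Rev. A {\bf 71}, 032313 (2005).

\bibitem{B1969} D. Bures, An extension of Kakutani's theorem on infinite product measures to the tensor product of semifinite $w^*$-algebras, Trans. Am. Math. Soc. {\bf 135}, 199 (1969).

\bibitem{U1976} A. Uhlmann, The transition probability in the state space of a $*$-algebra, Rep. Math. Phys. {\bf 9}, 273 (1976).

\bibitem{J1994} R. Jozsa, Fidelity for mixed quantum states, J. Mod. Opt. {\bf 41}, 2315 (1994).

\bibitem{ZS2001} K. \.Zyczkowski and H.-J. Sommers, Induced measures in the space of mixed quantum states, J. Phys. A {\bf 34}, 7111 (2001).

\bibitem{H1998} M. J. W. Hall, Random quantum correlations and density operator distributions, Phys. Lett. A {\bf 242}, 123 (1998).

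\bibitem{SZ2003} H.-J. Sommers and K. \.Zyczkowski, Bures volume of the set of mixed quantum states, J. Phys. A {\bf 36}, 10083 (2003).

\bibitem{PPZ2016} Z. Pucha\l{}a, \L{}. Pawela, and K. \.Zyczkowski, Distinguishability of generic quantum states, Phys. Rev. A {\bf 93}, 062112 (2016).

\bibitem{LAK2021} A. Laha, A. Aggarwal, and S. Kumar, Random density matrices: Analytical results for mean root fidelity and mean-square Bures distance, Phys. Rev. A {\bf 104}, 022438 (2021).

\bibitem{LK2023} A. Laha and S. Kumar, Random density matrices: Analytical results for mean fidelity and variance of squared Bures distance, Phys. Rev. E {\bf 107}, 034206 (2023), arXiv:2211.05587.

\bibitem{KVK2024} V. Kumar, K. Vasan, and S. Kumar, Exact mean and variance of the squared Hellinger distance for random density matrices, arXiv:2409.14560.

\bibitem{WW2026} Linfeng Wei and Lu Wei, Variance of relative entropy over random states, arXiv:2610.32899.

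\bibitem{Z2026} L. Zhang, Exact probability laws of random inner products: Dirichlet splines, overlaps, uncertainty, and Bargmann invariants, arXiv:2610.25196.

\bibitem{E1973} H. Epstein, Remarks on two theorems of E. Lieb, Commun. Math. Phys. {\bf 31}, 317 (1973).

\bibitem{Hiai2013} F. Hiai, Concavity of certain matrix trace and norm functions, Linear Algebra Appl. {\bf 439}, 1568 (2013).

\bibitem{KC2020} S. Kumar and S. Sai Charan, Spectral statistics for the difference of two Wishart matrices, J. Phys. A {\bf 53}, 505202 (2020).

\bibitem{W1959} G. N. Watson, A note on gamma functions, Edinburgh Math. Notes {\bf 42}, 7 (1959).

\bibitem{GN1957} I. M. Gelfand and M. A. Naimark, {\it Unit\"are Darstellungen der klassischen Gruppen} (Akademie-Verlag, Berlin, 1957).

\bibitem{KK2019} M. Kieburg and H. K\"osters, Products of random matrices from polynomial ensembles, Ann. Inst. H. Poincar\'e Probab. Statist. {\bf 55}, 98 (2019).

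\bibitem{EPW1967} J. D. Esary, F. Proschan, and D. W. Walkup, Association of random variables, with applications, Ann. Math. Statist. {\bf 38}, 1466 (1967).

\bibitem{FKG1971} C. M. Fortuin, P. W. Kasteleyn, and J. Ginibre, Correlation inequalities on some partially ordered sets, Commun. Math. Phys. {\bf 22}, 89 (1971).

\bibitem{KR1980} S. Karlin and Y. Rinott, Classes of orderings of measures and related correlation inequalities. I. Multivariate totally positive distributions, J. Multivariate Anal. {\bf 10}, 467 (1980).

\bibitem{DH1978} R. L. Dykstra and J. E. Hewett, Positive dependence of the roots of a Wishart matrix, Ann. Statist. {\bf 6}, 235 (1978).

\bibitem{GOR2023} C. Genest, F. Ouimet, and D. Richards, On the Gaussian product inequality conjecture for disjoint principal minors of Wishart random matrices, arXiv:2311.00202.

\bibitem{FR2005} P. J. Forrester and E. M. Rains, Interpretations of some parameter dependent generalizations of classical matrix ensembles, Probab. Theory Relat. Fields {\bf 131}, 1 (2005).

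\bibitem{J1978} K. Jogdeo, On a probability bound of Marshall and Olkin, Ann. Statist. {\bf 6}, 232 (1978).

\bibitem{FK2016} P. J. Forrester and M. Kieburg, Relating the Bures measure to the Cauchy two-matrix model, Commun. Math. Phys. {\bf 342}, 151 (2016).

\end{thebibliography}
\end{document}
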